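# The Exact Error Tolerance of Markov Chain Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most practical samplers are inexact copies of an ideal Markov chain. Their convergence is usually proved by assuming that the inexact process is stable. We determine exactly how fast the errors must decay for no such assumption to be needed. If the $n$-th step has mean relative entropy error $\varepsilon_n$, the last iterate converges in total variation, for every ergodic chain, whenever $(\varepsilon_n)$ passes an explicit series test. For monotone sequences the test is also necessary. The critical rate is $1/(n\log\log n)$, and a single formula gives the corresponding test for every speed of mixing. For an individual chain, tolerating errors $o(n^{-a})$ is equivalent to stretched-exponential ergodicity of order $1-a$. Last iterates can be strictly more fragile than averages, even for log-concave targets. As an application, we obtain the necessary and sufficient step-size condition for the class of Langevin–Robbins–Monro schemes on smooth non-convex targets.

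## 1 Introduction

A sampler for a density $\pi\propto e^{-f}$ is typically designed in two stages. One first picks an ideal dynamics that converges to $\pi$, such as a Metropolis–Hastings chain or the Langevin diffusion
$$
dL_t=-\nabla f(L_t)\,dt+\sqrt2\,dB_t. \tag{LD}
$$
One then replaces it by something computable, and lets the error shrink by decreasing a step size or increasing a batch size.

Karimi, Hsieh and Krause [1] analyzed the second stage with tools from dynamical systems. They showed that a large family of noisy and biased discretizations of (LD) are asymptotic pseudotrajectories of the diffusion. They deduced that the last iterate converges whenever its second moments stay bounded. Their work leaves three questions.

- **Stability.** The moment bound concerns the unknown iterates, and it is verified only under dissipativity. When does accuracy alone force convergence?
- **Scope.** The theory is confined to Langevin schemes. Its extension to samplers such as Metropolis–Hastings is posed as an open direction in [1].
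- **Necessity.** How fast must the errors actually decay, and does the last iterate need more than the average?

**§ Contributions and Approaches.** We answer these questions for general Markov chains. Let $\varepsilon_n$ be the mean relative entropy between the $n$-th transition of the algorithm and that of the ideal chain.

**Theorem (Informal).** *Let $\varepsilon_n\downarrow0$. Every process with errors at most $\varepsilon_n$, relative to any ergodic chain, converges in its last iterate if and only if*
$$
\lim_{A\to\infty}\ \sup_N\ \sum_{n=1}^N\frac{\varepsilon_n}{A+\log(N/n)}=0. \tag{$\star$}
$$

In more detail, we prove the following.

1. Adding one term to the denominator of $(\star)$ gives the exact test for each class of mixing rates, up to geometric (Theorem 1).
2. For a single chain, tolerance of polynomially decaying errors is equivalent to a mixing rate. Tolerance of all vanishing errors by the *averaged* iterates is equivalent to geometric ergodicity (Theorem 2).
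3. For errors bounded almost surely in Rényi divergence, the threshold is $1/n$, with sharp constant $1$ (Theorem 3).
4. For the schemes of [1], a version of $(\star)$ is the exact replacement for the Robbins–Monro condition $\sum\gamma_k^2<\infty$. The critical step size is $(k\log\log k)^{-1/2}$ (Theorem 4).

**§ Related work.** Pseudotrajectories were introduced by Benaïm and Hirsch [2] and applied to inhomogeneous chains in [3]. Their limit-set theorem requires precompactness. Standard perturbation bounds for MCMC assume uniform or geometric ergodicity, often with a Lyapunov function for the perturbed chain [4, 5]. Adaptive MCMC uses the analogous containment condition [6]. Instability does occur: noisy Metropolis–Hastings can be transient [7].

When $\sum\varepsilon_n<\infty$, convergence follows at once from Pinsker's inequality. Our subject is the non-summable regime, where the two path laws may be mutually singular. The closest analogue we know is the uniqueness problem for chains with infinite memory. There, square summability of variations [8] was later relaxed to decay $cn^{-1/2}$ for small $c$ [9]. Our tools are classical: regeneration [10, 11, 12], the Donsker–Varadhan inequality, and feedback couplings [13]. Section 5.4 compares our results with earlier Langevin guarantees.

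## 2 The Entropic Pseudotrajectory Template

Let $P$ be a Markov kernel on a standard Borel space $\mathsf X$, and write $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$. We call $P$ *ergodic* if it has an invariant probability $\pi$ with $\|P^n(x,\cdot)-\pi\|\to0$ for every $x$. No rate is implied.

**Definition 1.** Let $(X_n)_{n\ge0}$ be any process in $\mathsf X$, with laws $\mu_n$ and $\mu_0\ll\pi$. Its $n$-th *error* is
$$
\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X_n\mid X_0,\dots,X_{n-1})\,\big\|\,P(X_{n-1},\cdot)\big).
$$
The process is an *entropic pseudotrajectory* (EPT) of $P$ if its errors are finite and tend to $0$. It *converges* if $\|\mu_n-\pi\|\to0$. It *converges on average* if $\|N^{-1}\sum_{n=1}^N\mu_n-\pi\|\to0$.

The process need not be Markov. By convexity and data processing, its errors may be bounded after conditioning on more information or recording more variables.

**Example 1 (Inexact drift).** Let $\nabla f$ be Lipschitz and $\int e^{-f}<\infty$. The time-one kernel of (LD) has a positive continuous density and preserves $\pi$, so it is ergodic. For an adapted process $u$ with $\mathbb E\int_0^t|u_s|^2ds<\infty$ for all $t$, consider
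$$
dY_t=\big(-\nabla f(Y_t)+u_t\big)\,dt+\sqrt2\,dB_t. \tag{1}
$$
By the Girsanov entropy bound [14], the error of the step from $Y_{n-1}$ to $Y_n$ is at most
$$
\tfrac14\int_{n-1}^n\mathbb E|u_t|^2\,dt. \tag{2}
$$
Thus $(Y_{n+1})_{n\ge0}$ is an EPT when (2) tends to zero. If this EPT converges, then $Y_t$ converges along real times too, by Pinsker's inequality. □

**Example 2 (Langevin–Robbins–Monro schemes [1]).** With step sizes $\gamma_k$ and times $\tau_k=\gamma_1+\dots+\gamma_k$, let
$$
x_k=x_{k-1}-\gamma_k\{\nabla f(x_{k-1})+U_k+b_k\}+\sqrt2\,(B_{\tau_k}-B_{\tau_{k-1}}). \tag{LRM}
$$
Here $B$ is an $(\mathcal F_t)$-Brownian motion, $x_0\in L^2(\mathcal F_0)$, and the noise $U_k$ and bias $b_k$ are $\mathcal F_{\tau_k}$-measurable. As in [1], we require
$$
\mathbb E[U_k\mid\mathcal F_{\tau_{k-1}}]=0,\qquad \mathbb E|U_k|^2\le C,\qquad 
\mathbb E\big[|b_k|^2\mid\mathcal F_{\tau_{k-1}}\big]\le C\big(\gamma_k^2|\nabla f(x_{k-1})|^2+\gamma_k\big). \tag{3}
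$$
The class contains stochastic gradient, proximal, randomized midpoint and Runge–Kutta schemes. Their transitions need not have densities, so we will compare them with a solution of (1). □

**Example 3 (Noisy acceptance).** Barker's version of Metropolis–Hastings accepts a proposal with probability $(1+e^{-\Delta})^{-1}$, where $\Delta$ is the logarithm of the Hastings ratio. The noisy version uses $\Delta+W_n$ at step $n$, where $W_n$ is, for instance, a mini-batch error. □

## 3 Technique Overview: An Excursion Perspective

**§ Regeneration.** An ergodic chain restarts from a fixed distribution at random times. An EPT resembles the chain on windows of bounded length, so it can fail to converge only by making long excursions between restarts.

**§ The Cost of an Excursion.** Because $\pi$ has finite mass, excursions have finite mean length. An excursion that begins before time $n$ and lasts until $N\gg n$ therefore has probability $o(n/N)$. Forcing it costs at least about $\log(N/n)$ units of entropy per unit of probability. Entropy spent at time $n$ can only help excursions that have begun by then. It can therefore displace at most about $\varepsilon_n/\log(N/n)$ of the mass at time $N$, which is the summand in $(\star)$.

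Lemma 2 makes this precise. It applies the Donsker–Varadhan inequality to each excursion separately, with a multiplier that depends on the starting time.

**§ Sharpness.** Errors made on many different time scales can all be aimed at the same time $N$. Their effects add up like a harmonic series, which produces the logarithmic factors in our thresholds.

## 4 The Dynamics of Entropic Pseudotrajectories

### 4.1 Mixing Classes

Every ergodic kernel satisfies a *minorization*
$$
P^r(x,\cdot)\ge s(x)\,\nu(\cdot)
$$
for some $r\ge1$, some probability $\nu$, and some $s:\mathsf X\to[0,1]$ with $\pi(s)>0$ [10, 11]. From $x$, the chain with kernel $P^r$ can thus draw its next state from $\nu$ with probability $s(x)$, and from the residual kernel otherwise. We call a step of the first kind *marked*.

Let $\mathbf P_\mu$ be the law of this marked chain started from $\mu$, and let $\zeta\ge1$ be its first marked step. Kac's formula [10, 11] states that
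$$
\pi=\pi(s)\sum_{\ell\ge0}\mathbf P_\nu(X_\ell\in\cdot\,,\ \zeta>\ell),\qquad\text{so that}\quad \mathbf E_\nu\zeta=1/\pi(s)<\infty. \tag{4}
$$

**Definition 2.** A *rate* is a concave nondecreasing function $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)=0$. An ergodic kernel is *$\rho$-ergodic* if $\mathbf E_\nu[\zeta e^{c\rho(\zeta)}]<\infty$ for some minorization and some $c>0$.

By (4), **every ergodic kernel is $0$-ergodic**. The choices $\rho(t)=\log(1+t)$, $t^b$ and $t$ give the usual return-time conditions for polynomial, stretched-exponential and geometric ergodicity.

### 4.2 The Test

For a rate $\rho$ and a nonnegative sequence $(\varepsilon_n)$, define
$$
S_\rho(A)=\sup_{N\ge1}\ \sum_{n=1}^N\frac{\varepsilon_n}{A+\log(N/n)+\rho(N-n)}.
$$

**Theorem 1.** *Let $\rho$ be a rate and let $\varepsilon_n\to0$.*

*(a) If $S_\rho(A)\to0$ as $A\to\infty$, then every EPT of a $\rho$-ergodic kernel with errors at most $\varepsilon_n$ converges.*

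*(b) If $(\varepsilon_n)$ is nonincreasing and $S_\rho(A)\not\to0$, then some EPT of some $\rho$-ergodic kernel has errors at most $\varepsilon_n$ and does not converge.*

Estimating the sum separately over $n\le N/2$ and $n>N/2$ gives the following table. In each row, the test holds if $\varepsilon_n=o(\varepsilon_n^*)$ and fails if $\liminf\varepsilon_n/\varepsilon_n^*>0$.

| Kernels | $\rho(t)$ | Critical error $\varepsilon_n^*$ |
|---|---|---|
| all ergodic | $0$ | $1/(n\log\log n)$ |
| polynomial | $\log(1+t)$ | $1/n$ |
| stretched-exponential | $t^b$, $0<b<1$ | $n^{b-1}$ |
| geometric | $t$ | $1/\log n$ |

**§ Sketch of the Proof.** For (a), we attach marks to the EPT without changing its errors. Lemma 1 reduces convergence to the absence of long unmarked stretches. Lemma 2 bounds their probability by $6S_\rho(A)$ plus tails of convergent series. For (b), we build a chain whose rare long excursions can be forced at the cost predicted by the test. Appendix A contains the full proofs for this section.

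### 4.3 The Tolerance of a Single Kernel

Theorem 1 is sharp over classes of kernels. For polynomially decaying errors, there is also a converse for each individual kernel.

**Theorem 2.** *Let $P$ be ergodic and have a minorization with $r=1$. For $0<a<1$, the following are equivalent.*

*(i) Every EPT of $P$ with errors $o(n^{-a})$ converges.*

*(ii) Every EPT of $P$ with errors $o(n^{-a})$ converges on average.*

*(iii) $P$ is $\rho$-ergodic for $\rho(t)=t^{1-a}$.*

*For $a=0$, statements (ii) and (iii) are equivalent.*

For $a=0$, the last row of the table shows that (iii) does not imply (i).

### 4.4 Uniformly Small Errors

The factor $\log\log n$ is caused by rare, large errors. It disappears under an almost sure bound on the Rényi divergence $D_q(\mu\|\nu)=\frac1{q-1}\log\int(d\mu/d\nu)^q\,d\nu$.

**Theorem 3.** *Consider EPTs for which there are $q>1$ and $n_0$ such that, almost surely,*
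$$
D_q\big(\mathrm{law}(X_n\mid X_0,\dots,X_{n-1})\,\big\|\,P(X_{n-1},\cdot)\big)\le\kappa/n\qquad(n\ge n_0).
$$
*If $\kappa<1$, every such EPT of every ergodic kernel converges. If $\kappa>1$, some such EPT of some ergodic kernel does not.*

For (1) with $|u_t|\le c/\sqrt t$, Girsanov's theorem bounds this divergence by $qc^2/(4(n-1))$. So $Y_t$ converges for every target in Example 1 if $c<2$.

## 5 Consequences for Sampling Schemes

### 5.1 The Exact Step-Size Condition for LRM Schemes

Call $f:\mathbb R^d\to\mathbb R$ *admissible* if $\nabla f$ is Lipschitz and $\int e^{-f}<\infty$.

**Theorem 4.** *Fix $d\ge1$. Let $\gamma_k\downarrow0$ with $\sum\gamma_k=\infty$. The following are equivalent.*

*(i) For every admissible $f$ and every LRM scheme satisfying (3) with these step sizes, $\mathrm{law}(x_k)\to\pi$ weakly.*

*(ii) The step sizes satisfy*
$$
\lim_{A\to\infty}\ \sup_n\ \sum_{k=1}^n\frac{\gamma_k^2}{A+\log(\tau_n/\tau_k)}=0. \tag{5}
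$$

*Condition (5) holds if $\gamma_k\sqrt{k\log\log k}\to0$. It fails if $\liminf\gamma_k\sqrt{k\log\log k}>0$.*

The proof is in Appendix B. If the second moments happen to be bounded, weak convergence upgrades to convergence in $W_p$ for all $p<2$, which is the conclusion of [1, Theorem 2].

The necessity of (5) concerns the whole class (3). Our counterexample uses noise that depends on time and position, and particular schemes may tolerate larger steps.

### 5.2 Last Iterates versus Averages

The gap between the two notions already appears for a smoothed Laplace distribution.

**Proposition 1.** *Let $f$ be admissible with $|\nabla f|\le G$, and let $\pi$ satisfy a Poincaré inequality. Let $Y$ solve (1).*

*(i) If $\mathbb E|u_t|^2\to0$, then $(Y_n)$ converges on average.*

*(ii) If $\mathbb E|u_t|^2=o(1/\log t)$, then $(Y_n)$ converges.*

*(iii) For every $c>0$, there is a $u$ with $\mathbb E|u_t|^2\le c/\log(2+t)$ for which $(Y_n)$ does not converge.*

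*Proof.* A reversible ergodic kernel with an absolute spectral gap is geometrically ergodic [15]. Its regeneration time therefore has an exponential moment [11]. Parts (i) and (ii) now follow from (2) and Theorems 2 and 1.

For (iii), fix $\beta\in(0,1)$ and do the following independently for each $J\ge1$. Put $N=2^{2J+1}$ and draw $j$ uniformly from $\{J,\dots,2J-1\}$. With probability $\beta$, set $u_t=4Ge_1$ on the window $(N-2^{j+1},N-2^j]$. Set $u_t=0$ elsewhere. The possible windows are disjoint and lie in $(N/2,N]$, so
$$
\mathbb E|u_t|^2\le16G^2\beta/J\le48G^2\beta/\log(2+t).
$$

Suppose that $(Y_n)$ converges, and condition on a given window being used. The process is exact from time $N/2$ until the window opens, so its law at that moment is within $o(1)$ of $\pi$. From then until time $N$, the drift increases the first coordinate by at least $2G\,2^j$. The Brownian contribution has size $O(2^{j/2})$. Hence a mass $\beta-o(1)$ of $Y_N$ leaves every compact set, a contradiction. □

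### 5.3 Noisy Metropolis–Hastings

**Corollary 1.** *In Example 3, suppose that the exact chain is ergodic and $\mu_0\ll\pi$. Given the past and the proposal, let $W_n$ be centered with $\mathbb E[W_n^2e^{|W_n|}]\le\omega_n$, for finite constants $\omega_n$. If $\limsup\sqrt n\,\omega_n<4$, the noisy chain converges.*

*Proof.* The logistic function $g$ satisfies $|g''(\Delta+w)|\le e^{|w|}\alpha(1-\alpha)$, where $\alpha=g(\Delta)$. By Taylor's theorem, the noise changes the acceptance probability by at most $\frac12\alpha(1-\alpha)\omega_n$. The $\chi^2$-divergence of the pair (proposal, decision) is therefore at most $\omega_n^2/16$. Apply Theorem 3 with $q=2$. □

If $W_n$ is an average of $M_n$ independent, centered, uniformly sub-Gaussian terms, then $\omega_n=O(1/M_n)$. Batches of size $C\sqrt n$ thus suffice, however slowly the exact chain mixes.

### 5.4 Comparison with Earlier Guarantees

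| | Ideal dynamics | Stability not assumed | Last iterate | Necessary condition |
|---|---|---|---|---|
| Teh et al. [16] | Langevin | ✗ | ✗ | ✗ |
| Balasubramanian et al. [17] | Langevin | ✓ | ✗ | ✗ |
| Karimi et al. [1] | Langevin | ✗ | ✓ | ✗ |
| This paper | any ergodic chain | ✓ | ✓ | ✓ |

The last column refers to conditions on the errors or step sizes.

Theorem 3 of [17] treats all admissible $f$, for averages of the exact-gradient Euler scheme with $\sum\gamma_k^2<\infty$. Recent last-iterate bounds such as [18, 19] give rates under dissipativity or contraction, which we do not assume. The template of [1] also allows a state-dependent diffusion matrix, which Theorem 4 does not treat. Cao et al. [20] show that Langevin dynamics can be fragile in high dimension when the score error is small under $\pi$. Our errors are instead measured along the process itself.

## 6 Concluding Remarks

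The finiteness of $\pi$ alone forces any instability to cost a definite amount of entropy. Computing this cost gives exact convergence criteria that use no Lyapunov function, reversibility or geometry.

Two questions remain open. The first is to characterize the individual kernels for which every EPT converges in its last iterate. By Theorems 1 and 2, geometric ergodicity is necessary (given a one-step minorization) but not sufficient. The second is to find the sharp constant in Theorem 3 when the kernel is reversible.

## A Proofs for Section 4

### A.1 Marks and Auxiliary Lemmas

**§ Reduction to $r=1$.** For the convergence statements in Theorems 1 and 3, we pass to the process $(X_{kr})_k$ and the kernel $P^r$. By the chain rule, its $k$-th error is at most the sum of $\varepsilon_n$ over $(k-1)r<n\le kr$. For these $n$ and $N=Kr$, we have
$$
\log(N/n)\le\log(K/k)+\log r,\qquad \rho(N-n)\le r\rho(K-k)+\rho(r),
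$$
the second by subadditivity of $\rho$. For large $A$, the new test sum is therefore at most $2rS_\rho(A)$.

Almost sure Rényi bounds also add. They give the bound $\kappa/(k-1)$, which is eventually below $\kappa'/k$ for any $\kappa'>\kappa$. Convergence at the intermediate times follows from Pinsker's inequality. From now on, $r=1$.

**§ Marked processes.** Let $\hat P(x,\cdot)$ be the joint law of the next state and its mark under the exact chain. A *marked process* is any process $(X_n,I_n)$ with $I_n\in\{0,1\}$. Its errors are defined as in Definition 1, relative to $\hat P$ and conditionally on the past states and marks.

Any EPT can be marked at no cost, by the device of [12]. Let $\vartheta(x,\cdot)\in[0,1]$ be a jointly measurable density of $s(x)\nu$ with respect to $P(x,\cdot)$. Given the whole path $X$, draw the $I_n$ independently with means $\vartheta(X_{n-1},X_n)$. This leaves the one-step likelihood ratios unchanged, and hence all the divergences.

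Write $F(\ell)=\mathbf P_\nu(\zeta>\ell)$, and let $\mathcal G(N,m)$ be the event that no step in $(N-m,N]$ is marked. If $\Psi\ge0$ is nondecreasing, then $\mathbf E_\nu\Psi(\zeta)\ge\mathbf E_\nu[\mathbf 1_{\zeta>\ell}\,\mathbf E_{X_\ell}\Psi(\zeta)]$ for every $\ell$. Together with (4), this gives
$$
\mathbf E_\nu\Psi(\zeta)<\infty\ \Longrightarrow\ \mathbf E_x\Psi(\zeta)<\infty\ \text{ for $\pi$-a.e. }x. \tag{6}
$$

**Lemma 1.** *A marked process with vanishing errors converges if and only if*
$$
\lim_{m\to\infty}\limsup_{N\to\infty}\mathbb P(\mathcal G(N,m))=0.
$$
*It converges on average if and only if the same holds for the Cesàro means in $N$ of $\mathbb P(\mathcal G(N,m))$.*

*Proof.* By the chain rule and Pinsker's inequality, any fixed number of steps after time $n$ have a law within $o(1)$ of $\mathbf P_{\mu_n}$. Hence, for fixed $m$ and $j$,
$$
\mathbb P(\mathcal G(n+m,m))=\mathbf P_{\mu_n}(\zeta>m)+o(1),\qquad \|\mu_{n+m+j}-\mu_nP^{m+j}\|=o(1).
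$$
Decomposing at the first mark gives
$$
\|\mu P^{m+j}-\pi\|\le\mathbf P_\mu(\zeta>m)+\|\nu P^j-\pi\|.
$$
This proves both sufficiency statements. For necessity, the map $\mu\mapsto\mathbf P_\mu(\zeta>m)$ is affine and continuous in total variation, and $\mathbf P_\pi(\zeta>m)\to0$ by (6). □

We use the Donsker–Varadhan inequality in the following form. For $\lambda>0$ and bounded $Z$,
$$
\mathbb EZ\le\lambda\,\mathrm{KL}(\mathbb P\|\mathbb P')+\lambda\log\mathbb E'e^{Z/\lambda}. \tag{7}
$$

**Lemma 2 (Excursion inequality).** *Consider a marked process with errors at most $\varepsilon_n$. Let $\zeta_n\ge1$ be the waiting time from $n$ to the next mark. Let $0<\lambda_1\le\dots\le\lambda_N$, and let $g_n(\ell)\ge0$ depend only on $\min(\ell,N-n+1)$. Then*
$$
\sum_{n=1}^N\mathbb E[I_n\,g_n(\zeta_n)]\le\sum_{n=1}^N\lambda_n\Big(2\varepsilon_n+\mathbf E_\nu\big[e^{g_n(\zeta)/\lambda_n}-1\big]\Big).
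$$

*Proof.* Let $h_j\ge0$ be the conditional relative entropy of step $j$ given the past, so that $\mathbb Eh_j\le\varepsilon_j$. Define the stopping time
$$
\sigma_n=\begin{cases}n&\text{if }I_n=0,\\ \min(n+\zeta_n,N)&\text{if }I_n=1.\end{cases}
$$
The variable $Z=I_ng_n(\zeta_n)$ is a function of the path stopped at $\sigma_n$.

Let $\mathbb P'$ follow the given process until time $n-1$, and the exact chain afterwards. By the chain rule, the relative entropy between the laws of the stopped paths is $\mathbb E\sum_{j=n}^{\sigma_n}h_j$. Under $\mathbb P'$, a mark at step $n$ restarts the chain from $\nu$. Hence $\mathbb E'e^{Z/\lambda_n}\le1+\mathbf E_\nu[e^{g_n(\zeta)/\lambda_n}-1]$, and (7) yields
$$
\mathbb EZ\le\mathbb E\sum_{j=n}^{\sigma_n}\lambda_nh_j+\lambda_n\mathbf E_\nu\big[e^{g_n(\zeta)/\lambda_n}-1\big].
$$
Now sum over $n$. A step $j$ lies in $[n,\sigma_n]$ only if $n=j$ or $n$ is the last marked step before $j$. In both cases $\lambda_n\le\lambda_j$. □

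### A.2 Proof of Theorem 1(a)

Replacing $\rho$ by $c\rho$ does not affect whether the test holds. We may therefore assume that $\mathbf E_\nu[\zeta e^{\rho(\zeta)}]<\infty$. Fix $A\ge2$ and $m<N$, and put
$$
\lambda_n=\frac{2}{A+\log(N/n)+\rho(N-n)}\le1,\qquad g_n(\ell)=\mathbf 1\{n\le N-m,\ \ell>N-n\}.
$$
On $\mathcal G(N,m)$, either $\sum_nI_ng_n(\zeta_n)=1$ or no step in $[1,N]$ is marked.

By Lemma 2, the first alternative has probability at most
$$
4S_\rho(A)+e^{A/2}\sum_{n\le N-m}\sqrt{N/n}\;e^{\rho(N-n)/2}F(N-n).
$$
In the last sum, the terms with $n>N/2$ contribute at most $\sqrt2\sum_{\ell\ge m}e^{\rho(\ell)}F(\ell)$. This is the tail of a convergent series. Since $\rho(N)/2\le\rho(N/2)$, the remaining terms contribute at most
$$
2Ne^{\rho(N/2)}F(N/2)\le4\,\mathbf E_\nu[\zeta e^{\rho(\zeta)};\ \zeta>N/2]\longrightarrow0 .
$$

For the second alternative, let $\mathsf X_K=\{x:\mathbf E_x[\zeta e^{\rho(\zeta)}]\le K\}$. Under $\mathbf P_{\mu_0}$, the event $\{X_0\in\mathsf X_K,\ \zeta>N\}$ has probability at most $K/(Ne^{\rho(N)})$. Apply (7) to its indicator, with $\lambda=\lambda_1$. Its probability under $\mathbb P$ is then at most $2S_\rho(A)+e^{A/2}K/\sqrt N$.

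Altogether,
$$
\lim_m\limsup_N\mathbb P(\mathcal G(N,m))\le6S_\rho(A)+\mu_0(\mathsf X\setminus\mathsf X_K).
$$
Let $A,K\to\infty$, using (6) and $\mu_0\ll\pi$. Lemma 1 finishes the proof. □

### A.3 Proof of Theorem 1(b)

Write $R_n=A+\log(N/n)+\rho(N-n)$. Since the test fails, there is $\delta\in(0,1]$ such that for all $A$ and $M$, some $N$ satisfies
$$
\sum_{M<n\le N}\varepsilon_n/R_n\ge\delta. \tag{8}
$$
Indeed, the first $M$ terms can be made negligible by increasing $A$, and decreasing $A$ again only increases the sum.

**§ The kernel.** We proceed in stages $i=1,2,\dots$, with $N_0=0$. At stage $i$, let $M=N_{i-1}$. Take $A\ge\max(1,M\varepsilon_1)$ so large that $16i\,e^{\rho(2i)-2A}\le2^{-i-1}$, and take $N=N_i$ from (8).

For $n\le N$, put $q_n=\theta\varepsilon_n/R_n$, where $\theta\le1/4$ is chosen so that $\sum_{M<n\le N}q_n=\delta/4$. Then $\sum_{n\le N}q_n\le1$. Let $\ell_n$ be the least power of two that is at least $N-n+i$. Set
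$$
p^{(i)}_\ell=\max\{q_ne^{-2R_n}:\ n\le N,\ \ell_n=\ell\},
$$
with $\max\emptyset=0$. We claim that
$$
\sum_\ell\ell\,e^{\rho(\ell)}p^{(i)}_\ell\le2^{-i-1}. \tag{9}
$$

Let $w_n=\lceil\frac12\min(n,N-n+1)\rceil$ and $J_n=\{n-w_n+1,\dots,n\}$. Every $j\in J_n$ satisfies $j\ge n/2$ and $N-j\le2(N-n)$. Consequently $R_j\le2R_n$, $q_j\ge q_n/2$, and $\ell_j\in\{\ell_n,2\ell_n\}$. We also have
$$
\ell_n\,n/N\le4i\,w_n,\qquad \rho(\ell_n)\le2\rho(N-n)+\rho(2i).
$$
It follows that
$$
\ell_ne^{\rho(\ell_n)}q_ne^{-2R_n}\le8i\,e^{\rho(2i)-2A}\sum_{j\in J_n}q_j .
$$
Sum this over one maximizing $n$ for each $\ell$. Each $j$ is counted at most twice, which proves (9).

Put $p_\ell=\sum_ip^{(i)}_\ell$ for $\ell\ge1$, and $p_0=1-\sum_{\ell\ge1}p_\ell\ge\frac12$. On $\{0,1,2,\dots\}$, let $P(0,\cdot)=p$ and $P(\ell,\ell-1)=1$ for $\ell\ge1$. This kernel is ergodic. With $s=\mathbf 1_{\{0\}}$ and $\nu=p$, we have $\zeta=X_0+1$. So it is $\rho$-ergodic by (9).

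**§ The process.** Start at $0$ and follow $P$, with one exception. For $N_{i-1}<n\le N_i$, if $X_{n-1}=0$, force a jump to $\ell_n$ with probability $q_n$. Since $p_{\ell_n}\ge q_ne^{-2R_n}$, the error is at most
$$
(p_{\ell_n}+q_n)\log(1+q_n/p_{\ell_n})\le q_n+q_n\log(1+e^{2R_n})\le4q_nR_n\le\varepsilon_n .
$$
A forced jump keeps the process at height at least $i$ through time $N_i$. Forced jumps at different times of one stage are therefore disjoint events. If $\mu_n\to\pi$, it follows that $\mathbb P(X_{N_i}\ge i)\ge\pi(0)\delta/8$ for large $i$. This contradicts tightness. □

### A.4 Proof of Theorem 2

Clearly (i) implies (ii). For $0<a<1$, (iii) implies (i) by Theorem 1(a), because $\sum_{n<N}n^{-a}(N-n)^{a-1}$ is bounded and each fixed term of this sum tends to zero.

**§ (iii) implies (ii) when $a=0$.** Suppose that $\mathbf E_\nu e^{c\zeta}<\infty$. Put $g_n(\ell)=(\min(\ell,N-n+1)-m)_+$. The number of times $t\in[m,N]$ at which $\mathcal G(t,m)$ occurs is at most
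$$
\min(\zeta,N)+\sum_nI_ng_n(\zeta_n).
$$
Bound the sum by Lemma 2 with $\lambda_n=1/c$. Bound the first term by (7) with $\lambda=1/c$ on the event $\{\mathbf E_{X_0}e^{c\zeta}\le K\}$, and by $N$ off this event. Since $\sum_{n\le N}\varepsilon_n=o(N)$, we obtain
$$
\limsup_N\frac1N\sum_{t=m}^N\mathbb P(\mathcal G(t,m))\le\mathbb P\big(\mathbf E_{X_0}e^{c\zeta}>K\big)+\frac1c\,\mathbf E_\nu\big[e^{c(\zeta-m)_+}-1\big].
$$
Let $m,K\to\infty$ and apply Lemma 1.

**§ (ii) implies (iii) when $0\le a<1$.** Suppose that (iii) fails. Then there are positive integers $\ell_i$ with $\ell_{i+1}\ge4\ell_i$ and
$$
H_i:=-\log F(2\ell_i)=o(\ell_i^{1-a}).
$$
Draw independent times $T_i$, uniform on the integers in $(\ell_i,2\ell_i]$. Run the marked chain from $\pi$, with one exception. If step $T_i$ is marked, draw $X_{T_i}$ and the next $2\ell_i$ steps from $\mathbf P_\nu(\,\cdot\mid\zeta>2\ell_i)$.

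This conditioned law has relative entropy $H_i$. By the chain rule, $H_i=\sum_{j=0}^{2\ell_i}h_{i,j}$, where $h_{i,j}\ge0$ is the contribution of its $j$-th step. Given the times $T_i$, step $T_i+j$ has error at most $h_{i,j}$. Averaging over $T_i$ bounds the error at each $n\in(\ell_i,4\ell_i]$ by $H_i/\ell_i=o(n^{-a})$. All other errors vanish, and forgetting the marks does not increase them.

Suppose that this process converges on average. Then the average of $\mathbb P(I_n=1)$ over $(\ell_i,2\ell_i]$ tends to $\pi(s)$. Let $\beta_i=\mathbb P(I_{T_i}=1)$. For the exact continuation from time $\ell_i$, the same average equals $\beta_i$. The two processes can be coupled to agree on this window with probability at least $1-\beta_i$. Hence $2\beta_i\ge\pi(s)-o(1)$.

With probability at least $\beta_i$, no step in $(2\ell_i,3\ell_i]$ is marked. For every $m$, the Cesàro means in Lemma 1 therefore have upper limit at least $\pi(s)/6$. This is a contradiction. □

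### A.5 Proof of Theorem 3

**§ The case $\kappa<1$.** Let $n\ge n_0$. The likelihood ratio of steps $n+1,\dots,N$ has $q$-th moment at most $(N/n)^{\kappa(q-1)}$. Put $\theta=1-1/q$. For any event $E$ determined by $X_n$ and these steps, Hölder's inequality gives
$$
\mathbb P(E)\le\big((N/n)^\kappa\,\mathbf P_{\mu_n}(E)\big)^\theta .
$$
Let $n_j=2^jn_0$, and let $J$ be the largest index with $n_J\le N/2$. We split $\mathcal G(N,m)$ according to the last mark up to time $N$.

- *No mark after $n_0$.* On $\{\mathbf E_{X_{n_0}}\zeta\le K\}$, the exact probability is at most $K/(N-n_0)$. The bound is then $O(N^{(\kappa-1)\theta})$. The complementary event has small probability for large $K$, because finite errors imply $\mu_{n_0}\ll\pi$.
- *Last mark in $(n_j,n_{j+1}]$, with $j<J$.* The exact probability is at most $n_jF(N/2)$. The bounds sum to at most $(NF(N/2))^\theta\sum_{j<J}(n_j/N)^{(1-\kappa)\theta}$. This tends to zero by (4).
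- *Last mark in $(n_J,N-m]$.* Since $N/n_J\le4$, the bound is at most $(4\sum_{\ell\ge m}F(\ell))^\theta$. This tends to zero as $m\to\infty$.

Lemma 1 gives convergence.

**§ The case $\kappa>1$.** Choose $1<\kappa_1<\kappa_2<\kappa$ and $q>1$ with $q\kappa_2<\kappa$. Let $\beta_n=\min(\frac12,\sqrt{2\kappa_2/n})$. For a word $w\in\{\pm1\}^n$, put $\Lambda(w)=\prod_{j\le n}(1+\beta_jw_j)$. Call $w$ *good* if $\Lambda(w)\ge n^{\kappa_1}/K$.

The states are a point $o$ and the words all of whose prefixes are good. From a word, $P$ appends a fair sign, and moves to $o$ if the result is not good. From $o$, it stays or moves to the empty word with equal probabilities. Under fair signs $\Lambda$ has mean one, so an excursion reaches length $n$ with probability at most $Kn^{-\kappa_1}$. The chain is therefore irreducible, aperiodic and positive recurrent.

Start the perturbed process at the empty word. Until its first visit to $o$, give the $n$-th sign mean $\beta_n$, and afterwards follow $P$. The Rényi error is at most $(1+o(1))q\beta_n^2/2$, which is eventually below $\kappa/n$.

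Under the biased signs, the $n$-th increment of $\log\Lambda$ has mean $(\kappa_2+o(1))/n$ and variance $O(1/n)$. By Kolmogorov's strong law, $\log\Lambda/\log n\to\kappa_2$ almost surely. For large $K$, the process thus avoids $o$ forever with probability at least $\frac12$. Its laws are not tight. □

## B Proofs for Section 5

It remains to prove Theorem 4. Let $S(A)$ denote the supremum in (5), and put $\bar\gamma(t)=\gamma_k$ on $(\tau_{k-1},\tau_k]$. We write $\|\cdot\|_2$ for the $L^2$ norm and $L$ for the Lipschitz constant of $\nabla f$. Constants $C$ do not depend on $k$.

### B.1 Sufficiency of (5)

**§ Step 1: A gradient bound.** The terms with $\tau_k\ge\tau_n/2$ show that $\gamma_n\tau_n\le2(A+\log2)S(A)$. Thus $\gamma_n\tau_n$ is bounded.

By smoothness, $\int e^{-f}\ge e^{-f(x)}\int e^{-L|y|^2/2}dy$ for every $x$. So $f$ is bounded below, and $|\nabla f|^2\le2L(f-\inf f)$. Put $g_k=\|\nabla f(x_{k-1})\|_2$, which is finite by induction. The descent lemma and (3) give
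$$
\mathbb Ef(x_k)\le\mathbb Ef(x_{k-1})-\gamma_kg_k^2+C\gamma_kg_k(\gamma_kg_k+\sqrt{\gamma_k})+C(\gamma_k^2g_k^2+\gamma_k).
$$
For large $k$, the right side is at most $\mathbb Ef(x_{k-1})+C\gamma_k$. Therefore $g_k^2\le C\tau_k$, and
$$
\gamma_kg_k^2\le C,\qquad\|b_k\|_2\le C\sqrt{\gamma_k}. \tag{10}
$$

**§ Step 2: A nearby solution of (1).** We use a feedback coupling in the spirit of [13]. Let $Y$ solve (1) with the same Brownian motion, with $Y_0=x_0$, and with
$$
u_t=\lambda e_{k-1}\ \text{ on }(\tau_{k-1},\tau_k],\qquad e_k=x_k-Y_{\tau_k},\qquad\lambda=2L+2 .
$$
For $t=\tau_{k-1}+h$ in this interval,
$$
Y_t-x_{k-1}=-(1-\lambda h)e_{k-1}-h\nabla f(x_{k-1})-\int_{\tau_{k-1}}^t\!\big(\nabla f(Y_v)-\nabla f(x_{k-1})\big)dv+\sqrt2(B_t-B_{\tau_{k-1}}).
$$
Once $\lambda\gamma_k\le1$, this identity and (10) give $\sup_t\|Y_t-x_{k-1}\|_2\le2\|e_{k-1}\|_2+C\sqrt{\gamma_k}$. Subtracting the identity at $h=\gamma_k$ from (LRM) yields
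$$
e_k=(1-\lambda\gamma_k)e_{k-1}+\gamma_kr_k-\gamma_kU_k,\qquad\|r_k\|_2\le2L\|e_{k-1}\|_2+C\sqrt{\gamma_k}.
$$
The noise $U_k$ is orthogonal to $e_{k-1}$. Hence, for large $k$,
$$
\begin{aligned}
\|e_k\|_2^2&\le\big((1-2\gamma_k)\|e_{k-1}\|_2+C\gamma_k^{3/2}\big)^2+\gamma_k^2\big(\|r_k\|_2^2+C\big)\\
&\le(1-\gamma_k)\|e_{k-1}\|_2^2+C\gamma_k^2 .
\end{aligned}
$$
Unroll this recursion and split the resulting sum at time $\tau_k/2$. This gives
$$
\|e_k\|_2^2\le C\big(\bar\gamma(\tau_k/2)+e^{-\tau_k/2}\big). \tag{11}
$$

**§ Step 3: Applying the test.** By (2) and (11), the errors of $(Y_{n+1})_n$ are at most $C(\bar\gamma(n/3)+e^{-n/3})$. A summable sequence contributes $O(1/A)$ to $S_0(A)$. We may therefore ignore the exponential term and finitely many $n$.

Let $\tau_K$ be the first grid time that is at least $N/3$. If $2\le n\le N$ and $t\in(\frac{n-1}3,\frac n3]\cap(\tau_{k-1},\tau_k]$, then for large $N$,
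$$
\bar\gamma(n/3)\le\gamma_k,\qquad\log(N/n)\ge\log(\tau_K/\tau_k)-\log4 .
$$
Integrating over $t$ shows that $S_0(A)\le CS(A-\log4)+C/A$, which tends to zero. By Theorem 1(a) and Example 1, $\mathrm{law}(Y_t)\to\pi$ in total variation. Since $e_k\to0$ in $L^2$, the law of $x_k$ converges weakly to $\pi$. □

### B.2 Necessity of (5)

It suffices to treat $d=1$, since one can append independent Ornstein–Uhlenbeck coordinates. We build a potential with a sequence of high barriers, each followed by a trap of small mass. Whenever the process happens to approach the top of a barrier, the noise has a small chance of kicking it over.

Suppose that (5) fails, and write $R_k=A+\log(\tau_n/\tau_k)$. As in (8), there is $\delta\in(0,\frac14]$ such that for all $A$ and $t$, some $n$ satisfies
$$
\sum_{k\le n,\ \tau_k\ge2t}\gamma_k^2/R_k\ge\delta. \tag{12}
$$

**§ Step 1: The potential.** Let $f(x)=x^2/2$ for $x\le0$. Stage $i\ge0$ begins at a point $a$ with $f(a)=i$ and $f'(a)=0$. For the first stage, $a=0$. Define
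$$
V(x)=\cosh\big(\tfrac12\,\mathrm{dist}(x,[-1,a+1])\big),\qquad \mathcal K=\{V\le12\}.
$$

Consider any potential whose derivative is $1$-Lipschitz and vanishes at $0$. By Girsanov's formula, its transition density from $[-1,1]$ to $\mathcal K$, at times in $[1,2]$, has a positive lower bound that depends only on $\mathcal K$. Fix $M\ge32$ so that $e^{-M}$ is such a bound.

Next choose $t\ge e^{M+i+5}$. We also require that $t/4$ exceeds the final time of the previous stage, and that $\bar\gamma(t/4)\le1$. Put $A=M+i+4$, take $n$ from (12), and let $T=\tau_n$ be the final time of this stage. Extend $f$ by
$$
f'(x)=\min(x-a,\,p-x)\ \text{ on }[a,p],\qquad f'(x)=-\min(x-p,\,1,\,a'-x)\ \text{ on }[p,a'].
$$
The peak $p$ and the next starting point $a'$ are determined by
$$
f(p)=\log T+i+4,\qquad f(a')=i+1 .
$$
The resulting potential is nonnegative, and $f'$ is $1$-Lipschitz. Stage $i$ contributes $O(e^{-i})$ to $\int e^{-f}$, so $f$ is admissible.

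The *steps of the stage* are those $k$ with $t\le\tau_k\le T$. For each of them, define $z_k\in[a,p]$ by $f(z_k)=\log\tau_k-M$. Then $f(p)-f(z_k)=R_k$. For $0\le y\le p-a$, we have $y^2/4\le f(p)-f(p-y)\le y^2/2$, and also $f(a+y)-i\le y^2/2$. Hence
$$
8\le p-z_k\le2\sqrt{R_k},\qquad z_k\ge a+3. \tag{13}
$$
Let $Z_k=[z_k-1,z_k]$ and $D_k=p+2-z_k\le3\sqrt{R_k}$.

**§ Step 2: The scheme.** Let $x_0=0$. Obtain $\tilde x_k$ by running (LD) from $x_{k-1}$ over $[\tau_{k-1},\tau_k]$. This is an LRM step whose bias is the time average of $f'(L_v)-f'(x_{k-1})$. By Grönwall's inequality, this bias satisfies (3).

At each step of a stage, toss an independent coin with success probability
$$
\theta_k=\min\Big(\eta\gamma_k,\ \frac{\gamma_k^2}{R_k\,\mathbb P(\tilde x_k\in Z_k)}\Big),\qquad\eta=\frac1{240}.
$$
If the coin succeeds and $\tilde x_k\in Z_k$, apply a *kick*: set $x_k=\tilde x_k\pm D_k$, with an independent fair sign. In all other cases, set $x_k=\tilde x_k$. The corresponding noise is conditionally centered, and
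$$
\mathbb E|U_k|^2\le\frac{D_k^2}{\gamma_k^2}\cdot\frac{\gamma_k^2}{R_k}\le9 .
$$
So (3) holds. We now suppose that $\mathrm{law}(x_k)\to\pi$ weakly, and derive a contradiction. Put $c_0=\pi([-1,1])/2$.

**§ Step 3: The process visits $Z_k$.** We claim that, in every sufficiently late stage,
$$
\mathbb P(\tilde x_k\in Z_k)\ge\frac{c_0}{8\tau_k}. \tag{14}
$$
Put $w=z_k-a-1$. Since $f'\ge1$ on $[a+1,p-1]$, we have $2\le w\le\log\tau_k$. Choose $j'<j<k$ with
$$
v_*:=\tau_k-\tau_j\in[2w,2w+1],\qquad\tau_j-\tau_{j'}\in[1,2].
$$
Then $\tau_{j'}\ge\tau_k/2$, so $\mathbb P(|x_{j'}|\le1)\ge c_0$ in late stages. All coins in $(j',j]$ fail with probability at least $\frac12$. As $f\ge0$, it follows that
$$
\mathrm{law}(x_j)\ge\tfrac12c_0e^{-M}\,\mathbf 1_{\mathcal K}(x)\,e^{-f(x)}dx .
$$
Keep only the paths with no kick strictly between $j$ and $k$, and reverse time. Since (LD) is reversible with respect to $e^{-f}dx$, we get
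$$
\mathbb P(\tilde x_k\in Z_k)\ge\tfrac12c_0e^{-M}\int_{Z_k}e^{-f(y)}\,
\mathbb E_y\Big[\mathbf 1_{\mathcal K}(L_{v_*})\prod_{j<l<k}\big(1-\eta\gamma_l\mathbf 1\{L_{\tau_k-\tau_l}\ge z_k-2\}\big)\Big]dy. \tag{15}
$$
Here we used that every zone $Z_l$ active in this period lies above $z_k-2$. This holds because $f(z_k)-f(z_l)\le\log2$ and $f'\ge1$ between these points.

To bound the expectation, let $\mathcal L=\partial_x^2-f'\partial_x$, and let $\sigma$ be the hitting time of $p-1$. On $(-\infty,p-1]$ we have $\mathcal LV\le-V/4+1/2$ almost everywhere. Also $V(y)\le e^{w/2}$ for $y\in Z_k$. Itô's formula gives
$$
\mathbb E_y[V(L_v);\,v<\sigma]\le e^{w/2-v/4}+2,\qquad\mathbb P_y(\sigma\le v_*)\le\frac{e^{w/2}+v_*/2}{V(p-1)} .
$$
Using (13) and Markov's inequality, we obtain
$$
\begin{aligned}
\mathbb P_y(\sigma\le v_*)&\le6e^{-7/2}<\tfrac14,\\
\mathbb P_y(L_{v_*}\notin\mathcal K,\ v_*<\sigma)&\le\tfrac14,\\
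\sum_{j<l<k}\gamma_l\,\mathbb P_y(L_{\tau_k-\tau_l}\ge z_k-2,\ v_*<\sigma)&\le\sum_{j<l<k}\gamma_l\big(6e^{-(\tau_k-\tau_l)/4}+12e^{-w/2}\big)\le60 .
\end{aligned}
$$
The expectation in (15) is thus at least $1-\frac14-\frac14-60\eta=\frac14$. Finally, $\int_{Z_k}e^{-f}\ge e^{-f(z_k)}=e^M/\tau_k$. This proves (14).

**§ Step 4: Enough mass is kicked.** By (14), a kick occurs at step $k$ with probability at least $c_1\min(\gamma_k/\tau_k,\ \gamma_k^2/R_k)$, where $c_1=\eta c_0/8$. These minima sum to at least $\delta$ over the stage, as two cases show.

If $\gamma_k\tau_k\le R_k$ for all $k$ in (12), this is (12) itself. Otherwise, fix such a $k$ with $\gamma_k\tau_k>R_k$. For every $l\le k$ with $\tau_l\ge\tau_k/2$, we have $\gamma_l\ge\gamma_k$ and $R_l\le2R_k$. The $l$-th minimum is then at least $\gamma_l/(2\tau_k)$, and these terms sum to at least $\frac14$.

**§ Step 5: The trap holds.** An upward kick lands in $[p+1,\infty)$. Let $W=e^f$ on $[p,a']$, and let $W=e^{i+1}$ beyond $a'$. On $[p,a']$ we have $\mathcal LW=f''e^f$, and $f''$ is positive only on $[a'-1,a']$. Hence $\mathcal LW\le e^{i+3/2}$ almost everywhere on $[p,\infty)$. By Itô's formula, the diffusion started from $x\ge p+1$ hits $p$ within time $T$ with probability at most
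$$
\frac{W(x)+Te^{i+3/2}}{W(p)}\le e^{-1/2}+e^{-5/2}<0.7 .
$$
Let $E_k$ be the event that an upward kick occurs at step $k$ and the subsequent diffusion stays above $p$ until time $T$. No kicks of this stage occur above $p$, so these events are disjoint. Therefore
$$
\mathbb P(x_n>p)\ge\sum_k\mathbb P(E_k)\ge0.15\,c_1\delta
$$
in every late stage. The peaks $p$ tend to infinity, which contradicts tightness. □

### B.3 The Critical Step Size

Write the summand in (5) as
$$
\frac{\gamma_k\tau_k}{A+\log\tau_n-\log\tau_k}\cdot\frac{\gamma_k}{\tau_k}.
$$
Up to constant factors and finitely many terms, the sum is an integral in the variable $y=\log\tau_k$, with upper limit $y_n=\log\tau_n$.

If $\gamma_k=o((k\log\log k)^{-1/2})$, then $\tau_k=o((k/\log\log k)^{1/2})$, and so $\gamma_k\tau_k=o(1/\log\log\tau_k)$. Since
$$
\int_2^{y_n}\frac{o(1/\log y)}{1+y_n-y}\,dy\longrightarrow0,
$$
the sum tends to zero as $n\to\infty$, uniformly in $A\ge1$. For each fixed $n$ it also tends to zero as $A\to\infty$. This gives (5).

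If instead $\gamma_k\ge c(k\log\log k)^{-1/2}$ for large $k$, then $\tau_k\ge k\gamma_k\ge k^{1/3}$ eventually. Hence $\gamma_k\tau_k\ge c'/\log\log\tau_k$. For fixed $A$ and large $n$, the sum is then at least a constant multiple of $\log(y_n/A)/\log y_n$, with a constant independent of $A$. This ratio tends to $1$, so (5) fails. □
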